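# A Short Convergence Proof for Incremental Optimization Transfer Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for incremental surrogate methods usually analyze a whole cycle of updates or rely on quantitative smoothness estimates. This paper gives a direct proof of the theorem of Ahn, Fessler, Blatt, and Hero that, at every limit point of an incremental optimization transfer algorithm, the estimate is stationary and all stored expansion points equal it. The proof passes to the limit once, in the two inequalities satisfied by a single subiteration. It uses no auxiliary lemma, algorithm map, or general convergence theorem. It needs less smoothness than the original statement, and it also shows that successive differences tend to zero.

**Index Terms**

Incremental optimization transfer, minorize-maximize algorithms, global convergence, transmission tomography

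## I. Introduction

Ordered subsets algorithms [1] accelerate tomographic reconstruction by using part of the data in each update, but they can approach limit cycles. The incremental EM method [2] addresses this by storing information from every subset. Ahn *et al.* [3] extended that method to general minorizing surrogates and gave a global convergence theorem for the resulting "incremental optimization transfer" algorithms.¹ Three families of arguments bear on their theorem.

The first uses Zangwill's theorem [4], which requires a closed algorithm map and strict ascent outside a solution set. This is the route of [3], and of Gunawardana and Byrne [5] for incremental EM. That the steps tend to zero is a separate result in this theory [6], [7].

The second treats block coordinate methods directly [8]–[10]. The proofs of Tseng [9] and of Razaviyayn *et al.* [10, Theorem 2(b)] are the closest to ours. They take limits of all the intermediate points of a cycle and identify those limits using uniqueness of the block optimizers.

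The third is quantitative. Mairal [11] treats randomly selected subsets when the surrogate errors have Lipschitz gradients. Latafat *et al.* treat essentially cyclic selection for quadratic surrogates [12, Theorem 2.8] and Bregman surrogates [13, Theorem 4.9]. These results assume structure that the theorem of [3] does not.

In this paper we prove that theorem from one subiteration. The stored expansion points are copies of recent estimates, so their optimality as coordinate blocks need not be carried to the limit. It is enough to show that two consecutive estimates approach each other, and the inequality that shows this also gives stationarity.

The individual devices are known. Taking limits in a surrogate inequality with a free test point appears in [10, Theorem 1]. Identifying consecutive limits by uniqueness is classical [8]–[10]. Controlling stored points through recent steps is standard for aggregated methods [12], [14]. Our contribution is to combine them so that the analysis of a cycle is unnecessary.

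Section II states the algorithm and the result, Section III applies it to tomography, and Section IV compares proofs. Appendix A contains the complete proof, and Appendix B gives two examples.

¹ Numbered statements of [3], and our comments on them, refer to the manuscript version. We have not compared its appendix with the printed one.

## II. Incremental Optimization Transfer

### A. Algorithm

Let $\mathcal X\subset\mathbb R^p$ be nonempty, closed, and convex. The goal is to maximize $\Phi=\sum_{m=1}^M\Phi_m$ over $\mathcal X$. Each $\Phi_m$ has a surrogate $\phi_m:\mathcal X^2\to\mathbb R$ with

$$\phi_m(x;\bar x)\le\Phi_m(x)=\phi_m(x;x),\qquad\forall x,\bar x\in\mathcal X.\tag{1}$$

For a list $u=(u_1,\dots,u_M)\in\mathcal X^M$ of expansion points, the augmented objective is

$$F(x;u)=\sum_{m=1}^M\phi_m(x;u_m).\tag{2}$$

We number the subiterations consecutively. Starting from any $(y^0;u^0)\in\mathcal X^{M+1}$, the algorithm computes, for $k=0,1,\dots$,

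$$y^{k+1}=\arg\max_{x\in\mathcal X}F(x;u^k),\tag{T-1}$$

$$u^{k+1}=u^k\text{ with entry }(k\bmod M)+1\text{ replaced by }y^{k+1}.\tag{T-2}$$

The iterates $z^n=(x^n;\bar x_1^n,\dots,\bar x_M^n)$ of [3, Table I] are the states after complete cycles:

$$z^n=(y^{nM};u^{nM}).\tag{T-3}$$

### B. Convergence Properties

With $'$ denoting transpose, the stationary set and the augmented solution set are

$$\Gamma=\{a\in\mathcal X:\nabla\Phi(a)'(x-a)\le0,\ \forall x\in\mathcal X\},\qquad\Lambda=\{(a;a,\dots,a):a\in\Gamma\}.\tag{3}$$

Appendix A shows that all limit points of $\{z^n\}$ lie in $\Lambda$ when (i) the surrogates are continuous, and differentiable in their first argument, (ii) the iterates are bounded, (iii) (1) holds, (iv) each surrogate has the same gradient as $\Phi_m$ at its expansion point, and (v) each $F(\cdot;u)$ has a unique maximizer. This is [3, Theorem 1], except that (i) is weaker than the joint continuous differentiability assumed there. Neither $\Phi$ nor the surrogates need be concave.

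## III. Application to Transmission Tomography

The transmission algorithm TRIOT of [3] works on a compact box with the surrogates

$$\phi_m(x;\bar x)=\Phi_m(\bar x)+\nabla\Phi_m(\bar x)'(x-\bar x)-\frac12\sum_{j=1}^p c_{mj}(\bar x)(x_j-\bar x_j)^2,\qquad c_{mj}\ge\epsilon>0.$$

Requirements (ii), (iv), and (v) are immediate. The "optimum" and "maximum" curvatures in [3, (18)–(20)] satisfy (1) by the constructions of [15], [16].

For the edge-preserving penalty used in [3], these curvatures contain terms proportional to $1/(1+|\bar x_j-\bar x_l|/\delta)$, where $j,l$ are neighboring pixels and $\delta>0$. Such terms have a corner at $\bar x_j=\bar x_l$, so the surrogates need not be jointly differentiable. The curvatures are continuous, however, so (i) holds and Theorem 1 below applies.

## IV. Comparison with Earlier Proofs

The proof in [3] has five parts: monotonicity, a description of the fixed points of the cycle map, strict ascent outside $\Lambda$, closedness of the map, and Zangwill's theorem. We keep monotonicity and the first-order condition used for fixed points, and replace the rest by one limit. This also avoids a gap, since the strict ascent claim [3, Lemma 3] can fail under the stated hypotheses (Appendix B-A).

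The block coordinate results closest to ours assume compact level sets and unique optimizers in all but two blocks [9] or all but one [10, Theorem 2(b)]. Here all $M$ expansion point blocks may have nonunique maximizers. Moreover, those results would give stationarity for $F$, whereas even a global maximizer of $F$ can lie outside $\Lambda$ (Appendix B-A). Their proofs therefore need additions to reach the present theorem, and they already use one limiting inequality for each update in a cycle. We use one limiting chain for every $M$, and never need to know which subset is being updated.

The cyclic analysis in [12] uses an envelope function, a sufficient decrease estimate, and Lipschitz continuity of the update. Our argument needs none of these. Unlike that analysis, it gives no convergence rates.

## V. Conclusion

Global convergence of incremental optimization transfer follows from a single subiteration. In the limit, the old and new estimates maximize the same function and hence coincide. The expansion points, being recent estimates, have the same limit. That limit maximizes its own surrogate and is therefore stationary.

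## Appendix A: Global Convergence Proof

We make two assumptions on the problem and the iterates.

*Assumption 1:* Each $\phi_m$ is continuous on $\mathcal X^2$, and the functions $\Phi_m$ and $\phi_m(\cdot;\bar x)$, $\bar x\in\mathcal X$, are differentiable on $\mathcal X$.

*Assumption 2:* The sequence $\{z^n\}$ is bounded.

We place three conditions on the surrogates.

*Condition 1:* The relations (1) hold for every $m$.

*Condition 2:* For every $m$ and $a\in\mathcal X$, the gradient of $\phi_m(\cdot;a)$ at $a$ equals $\nabla\Phi_m(a)$.

*Condition 3:* For every $u\in\mathcal X^M$, the function $F(\cdot;u)$ has a unique maximizer over $\mathcal X$.

Condition 3 is the uniqueness condition of [3], where it makes the algorithm a single-valued map on all of $\mathcal X^{M+1}$. Appendix B-B shows that uniqueness only at the visited lists $u^k$ would not suffice.

**Theorem 1:** Under Assumptions 1 and 2 and Conditions 1–3, every limit point of the sequence $\{z^n\}$ defined by (T-1)–(T-3) belongs to $\Lambda$.

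*Proof:* Every $y^k$ and every entry of $u^k$ is an entry of some $z^n$, so the triples $(y^k,y^{k+1},u^k)$ lie in a compact subset of $\mathcal X^{M+2}$. By (T-1), and then by (T-2) and (1),

$$F(x;u^k)\le F(y^{k+1};u^k)\le F(y^{k+1};u^{k+1}),\qquad\forall x\in\mathcal X.\tag{4}$$

Taking $x=y^k$ shows that the bounded sequence $F(y^k;u^k)$ is nondecreasing. Call its limit $v$.

Let $(a,b,u)$ be any limit point of the triples. Passing to the limit in (4) along the corresponding subsequence gives

$$F(x;u)\le F(b;u)\le v=F(a;u),\qquad\forall x\in\mathcal X.\tag{5}$$

Thus $a$ and $b$ both maximize $F(\cdot;u)$, and $a=b$ by Condition 3. As this holds at every limit point of the bounded sequence of triples, $y^{k+1}-y^k\to0$. For $k\ge M$ the entries of $u^k$ are $y^{k-M+1},\dots,y^k$ in some order, so $u=(a,\dots,a)$.

Now (5) says that $a$ maximizes $F(\cdot;a,\dots,a)$, whose gradient at $a$ is $\nabla\Phi(a)$ by Condition 2. Differentiating along the segment from $a$ to any $x\in\mathcal X$ gives $\nabla\Phi(a)'(x-a)\le0$. Hence $(a;u)\in\Lambda$. By (T-3) and compactness, every limit point of $\{z^n\}$ is the part $(a;u)$ of such a triple. ■

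The other global convergence statements of [3] follow.

**Corollary 1:** Under the same hypotheses:

(a) $z^{n+1}-z^n\to0$, and $\bar x_m^n-x^n\to0$ for every $m$.

(b) Every limit point of $\{x^n\}$ lies in $\Gamma$, and is a global maximizer if $\Phi$ is concave.

(c) If $\Gamma$ is discrete, in particular if $\Phi$ is strictly concave, then $\{z^n\}$ converges to a point of $\Lambda$.

*Proof:* For $n\ge1$, each entry of the differences in (a) is, up to sign, a sum of at most $M$ steps $y^{k+1}-y^k$ with $k\ge(n-1)M$. These steps tend to zero.

For (b), boundedness extends a limit point $a$ of $\{x^n\}$ to a limit point of $\{z^n\}$, so $a\in\Gamma$. If $\Phi$ is concave, then $\Phi(x)\le\Phi(a)+\nabla\Phi(a)'(x-a)\le\Phi(a)$ for all $x\in\mathcal X$.

For (c), as in [3], we use Ostrowski's theorem [17]: a bounded sequence in $\mathbb R^p$ whose successive differences tend to zero has a connected set of limit points. For $\{x^n\}$ this set lies in the discrete set $\Gamma$, so it is one point. Thus $\{x^n\}$ converges, and (a) gives the claim. ■

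*Remark 1:* The proof of Theorem 1 works for any order of the subsets, provided that $\{y^k\}$ is bounded and, for some fixed $T$, every subset is visited in every $T$ consecutive subiterations. For $k\ge T$, the entries of $u^k$ are then among the last $T$ estimates.

*Remark 2:* Under the joint differentiability assumed in [3], Condition 2 can be omitted (compare [10, Proposition 1]). Fix $a,x\in\mathcal X$, put $d=x-a$, and define $g(s,t)=\Phi_m(a+sd)-\phi_m(a+sd;a+td)$ on $[0,1]^2$. By (1), $g\ge0$ and $g(t,t)=0$. The two partial derivatives of $g$ at the origin are therefore nonnegative and sum to zero, so both vanish. Hence $\Phi_m$ and $\phi_m(\cdot;a)$ have the same derivative at $a$ in the direction $d$, which is all the proof uses.

## Appendix B: Two Examples

These examples are not needed for the proof.

### A. Ascent Outside $\Lambda$ Need Not Be Strict

Let $M=2$, $\mathcal X=[-1,1]$, and $\phi_m(x;\bar x)=\Phi_m(x)=-x^2$. All hypotheses of [3, Theorem 1] hold, with $F(x;u)=-2x^2$ and $\Lambda=\{(0;0,0)\}$. The point $(0;1,0)$ lies outside $\Lambda$ but maximizes $F$ globally, so a cycle started there cannot increase $F$. This contradicts [3, Lemma 3]. The cause is that a surrogate may touch $\Phi_m$ away from its expansion point, which [3, footnote 3] allows.

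### B. Uniqueness Along the Iterates Is Not Enough

Let $M=2$ and $x=(s,t)\in\mathcal X=[-1,1]\times[0,1]$, and take

$$\Phi_m(x)=3s^2-2t^2,\qquad\phi_m(x;\bar x)=\Phi_m(x)-(1+\bar t)(s-\bar s)^2-(t-\bar t)^2.$$

These are polynomials, and both assumptions and Conditions 1 and 2 hold.

Suppose $u=((1,t_1),(-1,t_2))$ with $t_1\ne t_2$. Then $F(\cdot;u)$ is the sum of a strictly convex function of $s$ and a strictly concave function of $t$. The first equals $2-4t_2$ at $s=1$ and $2-4t_1$ at $s=-1$. The second peaks at $t=(t_1+t_2)/6$. So the maximizer is unique, with $s=1$ if $t_1>t_2$ and $s=-1$ if $t_1<t_2$.

Starting from $u^0=((1,1),(-1,1/2))$, induction gives $y^k=((-1)^{k+1},2^{-k-1})$ for $k\ge1$. Every subproblem encountered has a unique solution, yet

$$z^n\to\big((-1,0);(1,0),(-1,0)\big)\notin\Lambda.$$
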